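# Hardness of MAP Restoration with Strong Independent Noise for Correctly Specified Generalized Potts Models on the Eight-Neighbor Grid

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; Potts model; average-case complexity; random fields; graph cuts

## Abstract

*We study maximum a posteriori (MAP) restoration when the Bayesian model is exactly right: the true image is drawn from a generalized Potts prior on the eight-neighbor grid, and each pixel is degraded by independent noise. Fix any number $k\ge3$ of colors and Gaussian noise of sufficiently large constant variance. We show that, unless NP = RP, no polynomial time algorithm finds the MAP estimate with inverse polynomial probability for all priors whose weights come from a certain finite set. The same holds for an additive energy error of $m^{1-\delta}$ on $m$ pixels, and for any samplable noise with positive densities that satisfies a condition on its Hellinger distances. The proof constructs arbitrarily long wires in the plane, with bounded weights, along which noise does not accumulate. In contrast, if the noise is sufficiently weak, then for every choice of weights $k$ minimum cuts and a small search give the exact MAP estimate in polynomial time with high probability.*

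# 1 Introduction

In the approach of Geman and Geman (1984) and Besag (1986), an image is a sample from a Markov random field, observed through noise. It is restored by maximizing its posterior probability. The input to this optimization problem is therefore random, and the model itself says how it is distributed.

Most of what is known about the cost of restoration ignores this distribution. Greig *et al.* (1989) solved the two-color problem by a minimum cut, and Ferrari *et al.* (1995) used cuts to approximate the multicolor estimate under Bernoulli noise. Boykov *et al.* (1998) allowed arbitrary independent noise and a *generalized* Potts prior, in which each pair of neighbors has its own weight. They reduced the problem to multiway cut. It is NP-hard (Dahlhaus *et al.*, 1994; Boykov *et al.*, 2001), but the proofs choose the data adversarially. They leave open whether the images that the model actually produces can be restored efficiently.

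There are reasons to hope so. Lang *et al.* (2021) showed that linear programming approximately recovers the MAP estimate of randomly perturbed stable instances. Some problems do stay hard under random weights or deletions (Gamarnik *et al.*, 2010; Reichman and Shinkar, 2015), but those reductions use graphs that are not confined to two dimensions. In two dimensions there is a specific obstacle. Reversing the state of an $n\times n$ region costs order $n$ along its boundary, and the noise inside also contributes order $n$, so enlarging a gadget does not protect it (Imry and Ma, 1975; Aizenman and Wehr, 1990). In the ferromagnetic Ising model, any Gaussian random field makes correlations decay exponentially (Ding and Xia, 2021). Fault-tolerant constructions such as that of Gács (2001) correct rare faults, whereas Gaussian noise perturbs the energy at every pixel.

We show that restoration is nevertheless hard on the model's own data. Our reduction chooses only the weights of a generalized Potts prior on the eight-neighbor grid, from a fixed finite set. It controls neither the true image nor the noise. The result holds for every $k\ge3$ and for sufficiently strong Gaussian or Bernoulli noise, whose level does not depend on the image size. For sufficiently weak noise we give an exact algorithm that is fast with high probability for all weights. Thus, unless NP = RP, the complexity of the problem changes with the noise level.

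Our hard priors are nonhomogeneous, many of their weights are zero, and the constants are very large. We do not settle the homogeneous model, the four-neighbor grid, or intermediate noise levels.

Section 2 describes the model. In section 3 we build logical constraints out of randomly colored pixels. Section 4 contains the main construction, a wire whose quality does not depend on its length. The hardness theorems are proved in section 5, and the algorithm for weak noise is given in section 6.

# 2 Bayesian restoration of typical images

Let $\mathcal P$ be a square array of $m$ pixels. Two pixels are neighbors if they are adjacent horizontally, vertically or diagonally. Each pair of neighbors is an edge with a weight $w_{pq}\ge0$. The labels are $\mathcal L=\{1,\dots,k\}$, where $k$ is fixed. We write $[\cdot]$ for the indicator of a condition. The true image $X$ has the prior distribution

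$$\Pr(X=f)=\frac1Z\exp\Big(-\sum_{\{p,q\}}w_{pq}[f_p\ne f_q]\Big).$$

Given $X$, the observations $I_p$ are independent, and $I_p$ has density $g_{X_p}$. The densities $g_1,\dots,g_k$ are strictly positive with respect to a common measure, which may be discrete. With $D_p(l)=-\ln g_l(I_p)$, a MAP estimate minimizes

$$E(f)=\sum_{\{p,q\}}w_{pq}[f_p\ne f_q]+\sum_pD_p(f_p).\tag{1}$$

An algorithm is given the weights and the observations, and reads real numbers digit by digit. The noise is *samplable* if the first $n$ digits of a sample from each $g_l$ can be generated in time polynomial in $n$, with total variation error $2^{-n}$.

Let $\alpha$ and $\beta$ be the smallest and the largest of the squared Hellinger distances $1-\int\sqrt{g_lg_{l'}}$ over $l\ne l'$. Our condition for strong noise is

$$\alpha>0,\qquad\beta\le c\sqrt\alpha,\tag{2}$$

where $c$ is a small constant depending only on $k$.

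Suppose the labels stand for fixed distinct intensities and the noise is $N(0,\sigma^2)$. Then $\alpha$ and $\beta$ are both of order $\sigma^{-2}$ as $\sigma\to\infty$, so (2) holds for all large $\sigma$. For Bernoulli noise, which replaces the true label by a uniformly chosen wrong one, we have $\alpha=\beta$. Here (2) holds when the probability of a correct observation is slightly above $1/k$. With rational parameters both noise models are samplable.

The model makes sense on any weighted graph, and we will often compare a graph with a subgraph.

**Lemma 1** *Let $F$ be a set of edges of total weight $w(F)$.*

*(a) The probability of any event concerning $(X,I)$ is at most $e^{w(F)}$ times its probability in the model with $F$ deleted.*

*(b) $\mathbb E\exp\big(\sum_{\{p,q\}\in F}w_{pq}[X_p\ne X_q]\big)\le k^{|F|}$.*

PROOF: Let $Z'$ be the normalizing constant after deletion. Deletion does not decrease any unnormalized probability, and $Z'\le e^{w(F)}Z$. This gives (a).

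The expectation in (b) equals $Z'/Z$. In the representation of Fortuin and Kasteleyn (1972), a Potts sample is obtained by giving independent uniform colors to the blocks of a random partition. So any two pixels agree with probability at least $1/k$. Restoring one edge therefore divides the normalizing constant by at most $k$. ■

# 3 Random gadgets

In sections 3–5 we assume $k\ge3$. Worst-case reductions rely on pixels of prescribed colors. The prior can supply only random colors, so we first show that these suffice.

## 3.1 Simulating a constraint

A *gadget* is a graph with positive rational weights and two disjoint sets of distinguished vertices, the *ports* and the *pins*. The pins receive independent uniform labels. The *cost* of a labeling of the ports is the least weight of cut edges over all labelings of the remaining vertices. Cost functions are *normalized* by subtracting their minimum. A relation $R\subset\mathcal L^n$ is *symmetric* if it is preserved by every permutation of the labels.

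**Lemma 2** *Let $R$ be a nonempty symmetric relation and let $\varepsilon,\eta\in(0,1)$. There is a gadget whose cost, with probability at least $1-\eta$, is at most $\varepsilon$ on $R$ and at least $2$ outside $R$. Each port has a single edge, of weight $3$.*

PROOF: We first make two labels $x,y$ repel each other. Take a path $x,u,v,z,y$ with unit weights, and three pins with labels $A,B,C$. Using edges of weight 3, join $u$ to $A,B$, join $v$ to $B,C$, and join $z$ to $C,A$. In an optimal labeling each of $u,v,z$ agrees with one of its two pins.

If two pins have the same label, then one of $u,v,z$ is forced. The cost is then *additive*, that is, a function of $x$ plus a function of $y$. Otherwise the largest number of uncut path edges is

$$1+[x=B]+[y=C]+\begin{cases}[y=A]&\text{if }v=B,\\ [x=A]&\text{if }v=C.\end{cases}$$

Maximizing over $v$ shows that the cost is an additive function plus $[x=y=A]$.

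The expected cost is therefore an additive function plus $\theta[x=y]$, where $\theta=(k-1)(k-2)/k^3>0$. This additive function is invariant under permutations of the labels. Averaging over the permutations shows that it is constant. Now take $J$ copies that share only $x$ and $y$, and multiply all weights by $3/(\theta J)$. By the law of large numbers the cost converges in probability to $3[x=y]$ as $J\to\infty$. Call this gadget a *repeller*.

List the tuples of $R$ as $a^1,\dots,a^N$. Consider the graph on $\mathcal L^N$ in which two vertices are adjacent if they differ in every coordinate. Greenwell and Lovász (1974) showed that for $k\ge3$ its proper $k$-colorings are exactly the coordinate projections followed by a permutation of the labels. Replace each of its edges by a repeller, and join port $j$ to the vertex $(a^1_j,\dots,a^N_j)$ by an edge of weight 3. If the repellers were exact, the cost would be zero on $R$ and at least 3 elsewhere. It remains to take $J$ large. ■

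A *state* is a triple $(x_0,x_1,x)\in\mathcal L^3$. It *carries the bit* $j\in\{0,1\}$ if $x_0\ne x_1$ and $x=x_j$. Other states carry no bit. Permuting the labels does not change the bit.

**Lemma 3** *For $\varepsilon,\eta\in(0,1)$ there is a gadget with three ports such that, with probability at least $1-\eta$, one state carrying $0$ and one state carrying $1$ cost at most $\varepsilon$, and all other states cost at least $2$.*

PROOF: Join the port $x_0$ to $n$ pins and the port $x_1$ to $n$ further pins, using the weights $3\cdot2^j$ for $0\le j<2n$. For large $n$, with probability at least $1-\eta/2$, every label occurs in both families of pins. In that case the costs of distinct pairs $(x_0,x_1)$ differ by at least 3.

Add the gadget of Lemma 2 for the relation "the state carries a bit", with parameters $\varepsilon/4^{n+1}$ and $\eta/2$, and with its weights multiplied by $4^{n+1}$. The two required states are those that carry a bit and use the cheapest pair with $x_0\ne x_1$. ■

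We call the gadget of Lemma 3 a *node*. A *gate* is a gadget from Lemma 2 whose ports are the ports of several nodes, so that it constrains their states. A *circuit* is a collection of nodes and gates in which each node belongs to at most two gates.

We may assume that a circuit has maximum degree three. Within each gadget, replace every vertex of larger degree by a path with one vertex per incident edge. Do the same for the ports of a node, adding an end vertex that serves as the port. Give the edges of each new path a weight exceeding the total weight at the old vertex. It is then optimal to label the path uniformly, so no cost changes. The port edges of gates keep their weight 3.

## 3.2 Pixel formulation

Fix $\varepsilon,\eta$ and a finite list of gate relations. Build the node and the gates with parameters $\varepsilon/2$ and $\eta/4$. Given positive integers $C_0,\Lambda,W$ and a rational $\lambda>0$, we turn a circuit into a graph of pixels in two steps.

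1. Each edge of weight $w$ becomes a path of $M=2C_0\Lambda$ edges, each of weight $\lambda w$.
2. To each pin we attach a pendant path of $\Lambda^2$ pixels, with edges of weight $W$. The pin together with this path is an *anchor*.

Pins are now ordinary pixels, held in place only by the observations.

A node owns all of its pixels, and a gate owns all of its pixels except the ports. The *share* of a node or gate in (1) consists of its edges and the data terms of the pixels it owns. From now on, its *cost* is its share divided by $\lambda$, minimized over its non-port pixels, and normalized.

A gate is *good* if its cost is at most $\varepsilon$ on its relation and at least 1 elsewhere. A node is *good* if one state carrying each bit costs at most $\varepsilon$ and all other states cost at least 1. The *own law* of a node, gate or circuit is the law of $(X,I)$ in the model on just the pixels it owns.

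**Lemma 4** *Fix $C_0$ and $\lambda$, where $\lambda$ times the total weight of each gadget is at most $1/100$. There is a $c>0$ such that, for every noise model satisfying (2), one can choose $\Lambda>C_0$ and $W$ so that each node and gate is good with probability at least $1-\eta$ under its own law.*

PROOF: We may replace $D_p(l)$ by $d_p(l)=D_p(l)-D_p(X_p)$. For a tolerance $\rho>0$, consider three conditions.

(i) The true labels of the pins satisfy the conclusion of Lemma 2 or Lemma 3, as appropriate.

(ii) On each anchor, every labeling other than the true one has higher energy, by more than the weight of the edges leaving the anchor. Here we count the data terms and internal edges of the anchor.

(iii) We have $|\sum_{p\in S}d_p(l)|\le\rho$ for every $l$, whenever $S$ is an owned non-pin vertex of the gadget or an interval of interior pixels of a subdivided edge.

Under (ii), minimization gives each anchor its true labeling. Under (iii), a subdivided edge with $n$ cuts contributes $n\lambda w$, up to an error of $(n+1)\rho$. If $\rho\le\lambda w$, its least contribution with end labels $x,y$ is thus within $2\rho$ of $\lambda w[x\ne y]$. So (i)–(iii) imply goodness once $\rho/\lambda$ is below a constant that depends only on the gadgets and $\varepsilon$. Fix such a $\rho$.

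Deleting the edges that leave the anchors makes the true labels of the pins independent and uniform. By Lemma 1(a), condition (i) fails with probability at most $\eta/2$.

Take $\Lambda=\lceil C_1/\sqrt\alpha\rceil$, where $C_1>C_0$. If an anchor has the constant true label $A$ and $l\ne A$, then Markov's inequality gives

$$\Pr\Big(\sum_pd_p(l)<1\ \Big|\ X\Big)\le e^{1/2}(1-\alpha)^{\Lambda^2}\le2e^{-C_1^2},$$

where the sum is over the anchor. By Lemma 1(b), $X$ cuts a given anchor edge with probability at most $ke^{-W}$. Also, $\sum_p\max_l|d_p(l)|\le W-1$ with probability tending to one as $W\to\infty$. In that event every nonconstant labeling of the anchor has energy at least 1. Hence (ii) fails with probability at most $\eta/4$ if we first take $C_1$ large, independently of the noise, and then take $W$ large.

For (iii), condition on $X$ and fix $l$ and a sequence of at most $M$ pixels. Put $a_i=\mathbb E\,e^{-d_i(l)/2}\ge1-\beta$. The products $\prod_{i\le j}e^{-d_i(l)/2}/a_i$ form a martingale with mean one and variance at most $(1-\beta)^{-2M}-1$. By Kolmogorov's maximal inequality, $\max_j|\sum_{i\le j}d_i(l)|$ tends to zero in probability as $M\beta\to0$, uniformly in $X$ and the noise model. Every interval sum is a difference of two such sums. Finally, (2) gives $M\beta\le2C_0(C_1+1)c$. For small $c$, condition (iii) fails with probability at most $\eta/4$. ■

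# 4 Long wires

A chain of $r$ good gates transmits a bit, but it develops a random preference for one value, which grows like $\sqrt r$. Our remedy is to send the bit as the parity of many chains. The parity can be changed by reversing whichever chain is closest to indifferent. A little more than $\sqrt r$ chains suffice to undo the growth, while the plane has room for nearly $r$. We use $r^{2/3}$ chains and recurse.

Encoding a bit as a parity is standard in secret sharing (see Ishai *et al.*, 2003). Recursions that alternate sums and minima occur in the theory of spin glasses (Southern and Young, 1977). To absorb occasional failures we add voting, following von Neumann (1956).

## 4.1 Cancelling the noise

Let $s$ be a large multiple of 10, and put

$$r=s^3,\quad b=s^2,\quad t=\frac1{24r},\quad\varepsilon=\frac t{32r},\quad\pi=\frac1{40r^2b^2},\quad\eta=\frac\pi{16}.$$

We require $e^{-\sqrt s/640}\le rb\pi/5$, which holds for large $s$. In this subsection we assume that $\lambda\le1/(100rb)$ and that the conclusion of Lemma 4 holds.

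A *wire* is a circuit with a left and a right end node. Its cost $\varphi(\omega,\omega')$ is the least total cost of its nodes and gates when the end states are $\omega,\omega'$, again normalized. The wire is *good* if there are states $\omega_j,\omega_j'$ carrying the bit $j$, for $j=0,1$, such that

$$\varphi(\omega_0,\omega_0')\le t,\qquad\varphi(\omega_1,\omega_1')\le t,\qquad\varphi\ge\tfrac12\ \text{ on all other pairs}.$$

The *bias* of a good wire is $\varphi(\omega_1,\omega_1')-\varphi(\omega_0,\omega_0')$. Any other wire is assigned bias zero. A single node is a wire whose two ends coincide, with $\varphi=\infty$ for $\omega\ne\omega'$.

From wires $U,V$ we form a new wire $\langle U,V\rangle$. A *branch* is a sequence of $2r$ disjoint *subwires*

$$U,V,V,\dots,V,V,U.$$

The facing ends of consecutive subwires are connected by a gate. The middle gate requires opposite bits, and all the others require equal bits.

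Take $b$ branches and divide them into five *groups* of $b/5$, which is an even number. Add a new left end node, and connect it to the left ends of all the branches by one gate, called a *fork*. The fork requires that the new node carries a bit $j$, and that in at least four groups all the left ends carry bits whose sum is $j$ modulo 2. The remaining group is unconstrained. Add a right end node and a right fork in the same way.

**Lemma 5** *Every wire built from single nodes by the operation $\langle\cdot,\cdot\rangle$ is good with probability at least $1-\pi$ under its own law.*

PROOF: A good node is a good wire. Suppose the claim holds for $U$ and $V$. The port edges of the gates added in forming $\langle U,V\rangle$ have total weight $(36rb+18)\lambda<\ln2$. Deleting them from the prior makes all subwires, new gates and new nodes independent, each with its own law. We keep the cost functions as they are. By Lemma 1(a), it suffices to bound the failure probability by $\pi/2$ under this product law.

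Let $S$ and $S'$ be the sums of the biases in the two halves of a branch. They are independent and identically distributed, with variance at most $rt^2$. So each lies within $2t\sqrt r$ of their common mean with probability at least $3/4$. Divide this range into at most $65\sqrt r$ intervals of length at most $t/16$. By the Cauchy–Schwarz inequality,

$$\Pr\big(|S-S'|\le t/16\big)\ge\frac{(3/4)^2}{65\sqrt r}\ge\frac1{128\sqrt r}.$$

When this event occurs we call the branch *balanced*.

Call a group *sound* if all its subwires and connecting gates are good and one of its branches is balanced. A group is unsound with probability at most

$$\frac{2rb}5(\pi+\eta)+e^{-\sqrt s/640}\le rb\pi.$$

The groups are independent. Thus, except with probability $10(rb\pi)^2+4\eta=\pi/2$, at least four groups are sound and both forks and both end nodes are good. We show that the wire is then good.

Consider a branch of a sound group. There are exactly two ways to assign states to the ends of its subwires so that each subwire costs at most $t$ and each connecting gate is satisfied. They give the branch the end bits $(0,1)$ and $(1,0)$. Each costs at most $2r(t+\varepsilon)\le1/6$, while every other assignment costs at least $1/2$. If the branch is balanced, the two costs differ by at most $t/16+2r\varepsilon=t/8$.

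Now normalize the cost of each branch. A sound group can show either parity at cost at most $t/8$: put every branch at its minimum, and reverse a balanced branch if necessary. Since the group has even size, it then shows the same parity at both ends. Showing different parities at the two ends costs at least $1/2-1/6=1/3$.

To transmit a bit $j$, let four sound groups show $j$ and leave the fifth at its minimum. Both forks are satisfied, and the total cost is at most $4(t/8)+4\varepsilon\le t$.

Consider any other pair of end states. If an end node is outside its two cheap states, or a fork is violated, the cost is at least 1. Otherwise the end bits differ, so at least three groups show different parities at their two ends. Two of these groups are sound, and the cost is at least $2/3$. Normalization subtracts at most $t$, which leaves more than $1/2$. ■

## 4.2 Drawing a wire

We must fit these wires into the plane. The difficulty is that the branches have to converge at every fork. We therefore use shorter subwires next to the outer forks.

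Let $U_0$ be a single node. For $n\ge1$ define

$$V_{n,n+1}=U_{n-1},\qquad V_{n,i}=\langle U_{i-1},V_{n,i+1}\rangle\quad(i=n,\dots,1),\qquad U_n=V_{n,1}.$$

The nodes and gates of a wire are its *elements*. Arrange them in consecutive columns from left to right, with parallel branches occupying the same columns. The *length* is the number of columns, and the *load* of a column is its number of elements.

The length of $\langle U,V\rangle$ is at least $r$ times that of $V$, and at most $5r$ times the larger of the two lengths. Its maximum load is $b$ times the larger of the two maximum loads. Writing $\nu_n=n(n+1)/2$, induction gives

$$r^{\nu_n}\le\operatorname{length}(U_n)\le(5r)^{\nu_n},\qquad\text{maximum load of }U_n\le b^{\nu_n}.\tag{3}$$

For a wire or branch $Q$, let $\tau_Q(x)$ be one plus the distance from column $x$ to the nearer end column of $Q$. Call $Q$ *slender* if its load in each column $x$ is at most $K\tau_Q(x)^{5/6}$, where $K=b^{10}$.

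**Lemma 6** *The wire $U_n$ and all branches occurring within it are slender.*

PROOF: We use induction on $n$, the case $n=0$ being clear. It is enough to consider $Q=U_n$ and the branches $Q$ of $V_{n,1},\dots,V_{n,n}$.

The *level* of a column is the largest $j\le n$ for which it meets a branch of a copy of $V_{n,j}$, or zero if there is none. A column of level $j\ge1$ has load at most $b^jb^{\nu_{j-1}}=b^{\nu_j}$. In particular, columns of level at most 1 have load at most $b\le K$.

Consider a column $x$ of level $j\ge2$. Suppose first that $Q$ is a branch of $V_{n,j}$. Then the column either contains a single element of $Q$ or passes through a subwire $U_{j-1}$, which is slender by induction.

In all other cases a whole copy of $U_{j-2}$ lies between the column and each end of $Q$. By (3) and $r=b^{3/2}$, we have $\tau_Q(x)^{5/6}\ge b^{5\nu_{j-2}/4}$. The claim follows from

$$\nu_j-\tfrac54\nu_{j-2}=\frac{-j^2+19j-10}8\le10,$$

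which holds for all integers $j\ge2$. ■

**Lemma 7** *The elements of $U_n$ can be given integer heights in $[0,b^{\nu_n})$ so that elements in the same column have distinct heights, and the heights of a gate and any of its nodes differ by at most a constant independent of $n$.*

PROOF: For each branch $Q$, let $\psi_Q$ be the least concave majorant of its load. Since $K\tau_Q^{5/6}$ is concave, Lemma 6 gives $1\le\psi_Q\le K\tau_Q^{5/6}$. If $Q'$ is a branch of a subwire of $Q$, then $\psi_Q/b$ majorizes the load of $Q'$. Hence $b\psi_{Q'}\le\psi_Q$ on the columns of $Q'$.

Number each set of $b$ parallel branches by $\iota_Q\in\{0,\dots,b-1\}$. An element in column $x$ lies in a nested sequence of branches $Q_1\subset Q_2\subset\cdots$. Give it the real height

$$\sum_j\iota_{Q_j}\psi_{Q_j}(x).$$

By induction on $j$, we have $\psi_{Q_j}(x)\ge b^{j-1}$, and the first $j-1$ terms sum to at most $\psi_{Q_j}(x)-1$. So all heights are below $b^{\nu_n}$. Two elements in one column lie in different parallel branches of some wire and share all larger branches. Their heights therefore differ by at least 1.

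A gate and one of its nodes lie in consecutive columns. They belong to the same branches, except when a fork meets the end of a branch, which adds one term of size at most $bK$. For a common branch $Q_j$, let $\psi$ be the larger of the two values of $\psi_{Q_j}$, and let $\tau$ be the value of $\tau_{Q_j}$ in that column. By concavity and positivity, the two values differ by at most

$$2\psi/\tau\le2K^{6/5}\psi^{-1/5}\le2K^{6/5}b^{-(j-1)/5}.$$

Multiplying by $b$ and summing over $j$ gives a constant. Finally, round all heights down. ■

# 5 Hardness of restoration

## 5.1 Grid formulation

Lemma 5 needs the two halves of a branch to be identically distributed. This is why all edges were subdivided into paths of exactly the same length. We now place these paths in the pixel array.

**Lemma 8** *For each $\Delta$ there is an integer $C_0$ with the following property. Let a graph of maximum degree three have its vertices placed in an $n\times n$ integer grid, with at most $\Delta$ at each point and with adjacent vertices within distance $\Delta$. Let $\Lambda>C_0$. Subdivide every edge into $2C_0\Lambda$ edges, and attach a pendant path of $\Lambda^2$ vertices to each of any chosen set of original vertices. The resulting graph can be found in polynomial time as a subgraph of an eight-neighbor grid of side $O(n\Lambda)$.*

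PROOF: The map $(i,j,z)\mapsto(i+j+z,\,i-j)$ embeds the two-layer grid $\mathbb Z^2\times\{0,1\}$ in the eight-neighbor grid. We work in the two-layer grid.

Give each edge the position of one of its endpoints. Greedily assign indices from $\{0,\dots,\chi-1\}$, where $\chi$ depends only on $\Delta$, so that vertices within distance $3\Delta$ have different indices. Do the same for the edges. A vertex at $(x,y)$ with index $i$ receives row $\chi y+i$ of layer 0. An edge at $(x,y)$ with index $i$ receives column $\chi x+i$ of layer 1.

Draw each edge along its column between the rows of its endpoints, stepping to layer 0 at both ends. Join the at most three landing points of each vertex along its row, and let a median landing point represent the vertex. Objects that share a row or a column are more than $3\Delta$ apart, so their segments are disjoint. We obtain a subdivision of the graph in which every path has at most $C_0$ edges, for a constant $C_0$.

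Magnify both layers by $2\Lambda$. Each path now has length at most $2C_0\Lambda$. The length is even, because both ends lie in layer 0 and have even coordinates. To the right of one magnified vertical step of the path there is an empty square in layer 1. It has room for $C_0$ U-shaped detours, each adding any even length up to $2\Lambda$. Use these to make the length exactly $2C_0\Lambda$.

Finally, wind each pendant path through a $\Lambda\times\Lambda$ block of layer 0, starting just above its vertex. ■

## 5.2 The reduction

We use the following form of the PCP theorem, due to Feige (1998). Consider formulas with three distinct variables in each clause and with each variable in exactly five clauses. There is a $\gamma>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. Reichman and Shinkar (2015) also use such gaps to withstand random perturbations.

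**Theorem 1** *For every $k\ge3$ there is a $c>0$ such that, for every samplable noise model satisfying (2), there is a finite set $\mathcal W$ of nonnegative rationals with the following property. Let $\delta,\kappa>0$. Suppose that for every eight-neighbor grid with weights in $\mathcal W$, a randomized polynomial time algorithm returns a labeling $f$ with*

$$E(f)\le\min E+m^{1-\delta}\tag{4}$$

*with probability at least $m^{-\kappa}$, when $X$ is drawn from the prior and $I$ from the noise model. Then* NP = RP.

PROOF: Choose $s$ as in section 4.1, and so large that $60t+10^5\pi<\gamma$.

*The circuit.* Take a formula with $N_0$ clauses. Let $n$ be the least integer with $s^{\nu_n}>6N_0^2$, and put $Y=b^{\nu_n}$. By (3), the length of $U_n$ exceeds $6N_0^2Y$ and is polynomial in $N_0$.

Use one copy of $U_n$ for each of the $3N_0$ occurrences of a variable. For each variable, a gate requires the left ends of its five wires to carry equal bits. For each clause, a gate requires the right ends of its three wires to carry bits that satisfy it. We call these wires and gates the *parts*.

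Place the variable gates to the left of the wires and the clause gates to the right, at heights that are distinct multiples of $Y$ in $[0,2N_0Y)$. Give each wire its own window of $2N_0Y$ horizontal steps. Shift the drawing of Lemma 7 vertically, column by column. Before the window, the shift is the height of the wire's variable gate. After the window, it is the height of its clause gate. Within the window it changes by at most one per step.

At most six wires occupy any point, and incident elements remain a bounded distance apart. Placing each vertex at the position of the element that owns it therefore satisfies the hypothesis of Lemma 8, with $\Delta$ depending only on $k$.

This determines $C_0$. We then choose $\lambda$ as required in Lemma 4 and section 4.1, and obtain $c$, $\Lambda$ and $W$ from Lemma 4. Embed the pixel graph by Lemma 8, and give all unused grid edges weight zero. The weights lie in a finite set $\mathcal W$ that does not depend on the formula.

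Let this square image have $m_0$ pixels. Arrange $z^2$ disjoint copies of it in a square, where $z=\lceil(m_0/\lambda t)^{1/(2\delta)}\rceil$. The result has polynomial size. It represents $z^2$ disjoint copies of the formula, with $N=z^2N_0$ clauses in all, and

$$m^{1-\delta}\le\lambda tN.\tag{5}$$

*Few parts are bad.* There are at most $5N$ parts. Each is attached to the rest by edges of total weight at most $45\lambda<\ln2$. By Lemmas 1(a), 4 and 5, any $j$ specified parts are all bad with probability at most $(2\pi)^j$. For $B=\lceil100\pi N\rceil$, the probability of $B$ or more bad parts is thus at most

$$\binom{5N}B(2\pi)^B\le2^{-B}.$$

*Decoding.* Suppose the formula is satisfiable and fewer than $B$ parts are bad. Let each good wire transmit its bit from a satisfying assignment, and put each bad wire at its minimum. At most $2B$ variable and clause gates are bad or touch a bad wire. Each of them costs at most 45, since it has at most 15 port edges of weight 3. The total cost is therefore at most $5Nt+90B$.

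By (5), the end states of any labeling satisfying (4) have total cost at most $6Nt+90B$. So at most $12Nt+181B$ parts are bad or have cost at least $1/2$. Every other wire carries equal bits at its ends, and every other gate is satisfied.

Read each variable from the left end of its first wire, using 0 if that end carries no bit. Each exceptional part affects at most five clauses. For large $N$, the number of violated clauses is at most

$$5(12Nt+181B)\le(60t+10^5\pi)N<\gamma N.$$

*Generating the data.* Regard each anchor, which has constant size, as one site, and every other pixel as a site of its own. The edges leaving a site have total weight at most $3/100$. Changing a neighbor joined by total weight $w$ changes the conditional law of the site by at most $2w$ in total variation. Under the optimal coupling, one step of the Gibbs sampler therefore contracts expected Hamming distance by a factor of at most $1-1/(2m)$. This is the path coupling argument of Bubley and Dyer (1997).

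Hence we can sample $X$, and then all digits of $I$ that the algorithm reads, in polynomial time with total variation error $2^{-N}$. Run the algorithm, decode, and accept if fewer than $\gamma N$ clauses are violated. A negative instance is never accepted. A satisfiable formula is accepted with probability at least $m^{-\kappa}-2^{-B}-2^{-N}$, which is inverse polynomial for large $N_0$. Repetition gives NP = RP. ■

The error in (4) cannot be raised to a constant multiple of $m$. With bounded weights, such an error is achieved by dividing the image into blocks of constant size and optimizing each block separately.

## 5.3 Arbitrary true images

If the true image need not come from the prior, the construction works at every noise level. The next theorem covers Gaussian noise of any fixed positive rational variance.

**Theorem 2** *Let $k\ge3$. Fix samplable noise with $\alpha>0$ whose log-likelihood ratios are integrable under each $g_l$. There is a finite set $\mathcal W$ of nonnegative rationals with the following property. If, for some $\delta,\kappa>0$, a randomized polynomial time algorithm achieves (4) with probability at least $m^{-\kappa}$ for every eight-neighbor grid with weights in $\mathcal W$ and every fixed true image, then* NP = RP.

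PROOF: Use the same circuit. Give each anchor one independent uniform true label, and give all other pixels the true label 1. The algorithm must also succeed on this random image. The image is easy to sample. Disjoint nodes, gates and subwires are now exactly independent, and copies of them are identically distributed. So Lemma 5 and the proof of Theorem 1 no longer need $\lambda$ to be small.

It remains to check conditions (i)–(iii) in the proof of Lemma 4. Condition (i) fails with probability at most $\eta/4$. Let $\Lambda$ be a large perfect square, and take $\lambda=\Lambda^{3/2}$ and $\rho=\Lambda^{5/4}$, so that $\rho/\lambda\to0$.

A gadget has $O(\Lambda)$ pixels outside its anchors. By Markov's inequality, (iii) holds with probability tending to one. A wrong constant label on an anchor has excess energy at least $\alpha\Lambda^2$, except with probability $e^{-\alpha\Lambda^2/2}$. This excess is larger than the weight $O(\lambda)$ leaving the anchor. Taking $W$ large excludes nonconstant labelings as before, which gives (ii). ■

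# 6 Restoration under weak noise

We return to images drawn from the prior, and show that some assumption of strong noise is needed in Theorem 1.

For each label $l$, put $c_p(l)=D_p(l)-\min_{l'\ne l}D_p(l')$ and

$$\Psi_l(A)=w(\partial A)+\sum_{p\in A}c_p(l),$$

where $\partial A$ is the set of edges leaving $A\subset\mathcal P$. One minimum cut computation finds an inclusion-minimal minimizer $A_l$ of $\Psi_l$. The algorithm gives the label $l$ to $A_l$, for every $l$. It then labels each connected component of the remaining pixels by exhaustive search.

The first step is the partial labeling method of Kovtun (2003), which is related to the cuts of Dahlhaus *et al.* (1994) and Ferrari *et al.* (1995). What we add is a bound on the remaining components that holds for all weights.

**Theorem 3** *The algorithm always returns a MAP estimate. Suppose that $1-\alpha\le1/(44k^9)$ and that $X$ is drawn from the prior. Then for all nonnegative weights on the eight-neighbor grid, with probability at least $1-1/m$, it uses $k$ minimum cuts and $m^{O(\log k)}$ further arithmetic operations.*

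PROOF: Let $f$ be a labeling and let $F=\{p:f_p=l\}$. Giving the label $l$ to all of $A_l$ changes the energy by at most

$$w(\partial(A_l\cup F))-w(\partial F)+\sum_{p\in A_l\setminus F}c_p(l)\ \le\ \Psi_l(A_l)-\Psi_l(A_l\cap F),$$

by submodularity of cuts. The right side is negative unless $A_l\subset F$. So every MAP estimate equals $l$ on $A_l$, and the algorithm is correct.

The remaining pixels all lie in $\{p:p\notin A_{X_p}\}$. Let $T$ be a component of this set, and let $T_l=\{p\in T:X_p=l\}$. A neighbor of $T_l$ with true label $l$ lies in $A_l\cup T_l$. Thus adding $T_l$ to $A_l$ creates only cut edges that $X$ also cuts. This addition cannot decrease $\Psi_l$. Summing over $l$, and noting that each edge is counted at most twice, we obtain

$$\frac12\sum_{p\in T}c_p(X_p)+\sum_{\{p,q\}\text{ meeting }T}w_{pq}[X_p\ne X_q]\ \ge\ 0.\tag{6}$$

Given $X$, the variables $e^{c_p(X_p)/2}$ are independent, with means at most $k(1-\alpha)$. By Markov's inequality and Lemma 1(b), a fixed set $T$ satisfies (6) with probability at most $(k^9(1-\alpha))^{|T|}\le44^{-|T|}$.

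A graph of maximum degree eight has at most $m(8e)^j\le m22^j$ connected sets of size $j$. So a component of size at least $j$ exists with probability at most $m2^{1-j}$. Take $j=\lceil2\log_2m\rceil+1$. With probability at least $1-1/m$, every exhaustive search then examines at most $k^j=m^{O(\log k)}$ labelings. ■

For Gaussian noise, $\alpha\to1$ as $\sigma\to0$. Fix $k\ge3$ distinct rational intensities, and consider correctly specified generalized Potts models on the eight-neighbor grid. By Theorems 1 and 3 there are constants $0<\sigma_0<\sigma_1$ with the following property. For $\sigma<\sigma_0$, exact MAP restoration takes polynomial time with high probability under every prior. For rational $\sigma>\sigma_1$, no algorithm achieves this unless NP = RP.
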